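# Exact Minimax Estimation of Bézier Curves in Latent Structure Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent structure model is a random dot product graph whose latent vectors lie on a curve. Recent work on classification and regression for networks takes this curve to be an unknown Bézier polynomial and states consistency results, without rates, for dense graphs. We determine the optimal accuracy in this problem. For a graph with $n$ vertices and average degree of order $\Delta\to\infty$, the minimax rate for the control points is $n^{-1/2}\Delta^{-1/4}$, which is $n^{-3/4}$ for dense graphs. We find the exact asymptotic constant and construct an estimator that attains it, however slowly $\Delta$ grows. Its error has a Gaussian limit of rank one. The same procedure estimates the underlying distribution as efficiently as if the latent timepoints were observed. The results require a generic algebraic condition on the curve, and we show that no rate faster than $n^{-1/2}$ is possible without it.

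*Keywords:* latent structure models, random dot product graph, Bézier curves, minimax estimation, boundary estimation

# 1 Introduction

Many networks are well described by a few unobserved coordinates per vertex. In the random dot product graph (RDPG) of Young and Scheinerman [24], edge probabilities are inner products of latent vectors, which can be estimated by the adjacency spectral embedding (ASE) [18]. The latent structure model (LSM) of Athreya et al. [4] places these vectors at points $p(t_i)$ of a curve, with timepoints $t_i$ drawn from a distribution $F_\theta$. Athreya et al. proved that $\theta$ can be estimated efficiently when the curve is known, and they fitted Bézier curves numerically when it is not.

Our starting point is the manuscript [3], which uses $p$ and $\theta$ as features for supervised learning on collections of graphs. Its main theorem (Theorem 2 there) states that a least squares Bézier fit to the ASE of a dense graph is consistent for the control points and timepoints. Consistency for $\theta$ and for regression coefficients is presented as a consequence. Other work on unknown latent curves and manifolds treats testing [19], semisupervised regression [1], Bayesian clustering [14], and general decision problems [20]. Optimality theory exists for individual latent vectors [22, 23], and Dharmawan and Chin [6] document the bias of plug-in summaries of the embedding. We know of no earlier minimax rate or limit law for the control points.

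We supply both, with the exact constant. The image of the curve determines its control points up to the change of scale $p(t)\mapsto p(ct)$, and the image can be estimated with error negligible at our rate. The scale is determined by where the data stop. Each timepoint is seen with noise of order $\Delta^{-1/2}$, and about $n\Delta^{-1/2}$ vertices lie within that distance of the endpoint. This suggests the rate $n^{-1/2}\Delta^{-1/4}$.

Noisy boundaries have been studied for independent data [9, 16], and the same square root scaling arises for smoothed discontinuities [2, 8]. In a graph, the errors are dependent and their law involves all the latent vectors. Moreover, when $\Delta$ grows slowly, a bias of any fixed order in $1/\Delta$ exceeds the target rate. We remove the bias with a generating function of weighted star counts. This builds on the network method of moments [5], Fourier deconvolution [17], and bias-adjusted fitting of implicit equations [10].

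Section 2 gives the model, the estimator and the theorems. Section 3 works out two examples, Section 4 applies the results to regression, and Section 5 discusses limitations. The proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

Graphs are undirected and unweighted, with no loops. The latent dimension $d$, the degree $R$ and the sparsity factor $\rho=\rho_n\in(0,1]$ are known, and $\rho_n\to\rho_\infty\in[0,1]$. The setting of [3] is $\rho\equiv1$. Put
$$\Delta=n\rho,\qquad r_n=n^{-1/2}\Delta^{-1/4},\qquad \varepsilon_n=(n\Delta)^{-1/2}.$$
Unless stated otherwise $\Delta\to\infty$, so that $\varepsilon_n=o(r_n)$. Integrals in $t$ are over $[0,1]$. The norm of a polynomial on $\mathbb R^d$ is its $L^2$ norm on the unit ball. We write $\Phi$ for the standard normal distribution function.

## 2.2 Definitions and Models

Let $\mathcal P$ be the space of Bézier curves
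$$p(t)=\sum_{r=1}^R\binom Rr t^r(1-t)^{R-r}b_r,\qquad b=[b_1\ \cdots\ b_R]^\top\in\mathbb R^{R\times d},$$
with norm $\|p\|=\|b\|_F$. As in [3], these curves start at the origin.

**Definition 1** (Regular and unramified curves). A curve $p\in\mathcal P$ is *regular* if

1. $b$ has rank $d$, and on $[0,1]$ the map $p$ is injective with $p'\ne0$;
2. $\|p(t)\|<1$ on $[0,1]$, and the polynomial $p(s)^\top p(t)/(st)$ is positive on $[0,1]^2$.

It is *unramified* if its degree is exactly $R$ and $p'(z)\neq0$ for every $z\in\mathbb C$.

Both properties are open. When $d=R$, every regular curve is unramified. When $2\le d<R$, the exceptions lie in a proper algebraic subset of $\mathcal P$.

**Definition 2** (Bézier LSM). Let $\{f_\theta:\theta\in\Theta\}$ be an identifiable family of densities on $[0,1]$, with $\Theta$ an open subset of a Euclidean space. Assume that $f_\theta(t)$ is positive and continuously differentiable in $(\theta,t)$, and that the score $S_\theta=\partial_\theta\log f_\theta$ has nonsingular covariance $I_\theta$. For regular $p$, draw $t_1,\dots,t_n\overset{\rm iid}{\sim}f_\theta$, set $x_i=p(t_i)$, and draw
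$$A_{ij}\overset{\rm ind}{\sim}\text{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho\,x_i^\top x_j,\qquad i<j.$$
We write $A\sim\text{LSM}(p,f_\theta)$.

The curve is identified only up to an orthogonal map, so we use the loss
$$\operatorname{dist}(q,p)=\min_{W\in\mathbb O(d)}\|Wq-p\|.$$
Put $p^{[c]}(t)=p(ct)$ and $\dot p(t)=tp'(t)$. The control points of $\dot p$ are $r(b_r-b_{r-1})$, where $b_0=0$. Let $\dot p^\perp$ be the component of $\dot p$ orthogonal to $\{\Omega p:\Omega^\top=-\Omega\}$. It is nonzero, since $\dot p=\Omega p$ would make $\|p(t)\|$ constant.

The constant in our results is built from
$$v(t)=p(1)^\top p(t)\{1-\rho_\infty\,p(1)^\top p(t)\},\qquad J(p,\theta)=\int\frac{\{p'(1)^\top p(t)\}^2}{v(t)}f_\theta(t)\,dt,$$
$$\kappa=\int_{\mathbb R}\frac{\Phi'(y)^2}{\Phi(y)}\,dy\approx0.903,\qquad \sigma^2(p,\theta)=\frac1{\kappa f_\theta(1)\sqrt{J(p,\theta)}}.$$

*Remark 1.* Least squares alone does not determine the scale. If $(q,t_1,\dots,t_n)$ minimizes the loss of [3], so does $(q^{[c]},t_1/c,\dots,t_n/c)$ for every $c>1$. Theorem 2 of [3] therefore cannot hold for arbitrary minimizers. We use a different estimator. Our regularity conditions also go beyond those stated in [3].

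## 2.3 Main Results

Fix a compact set $\mathcal K\subset\mathcal P\times\Theta$ whose curves are regular and unramified. To construct the estimator we enlarge $\mathcal K$ to be invariant under $\mathbb O(d)$. The estimator has an integer tuning parameter $m\ge2$ and three stages: a pilot fit, a fit of the image of the curve, and a joint fit of the scale and $\theta$.

Define the weight
$$\omega_{p,\theta}(t)=J(p,\theta)^{-1/2}\,p'(1)^\top p(t)/v(t).$$
After cancelling a factor $t$, it is continuous on $\mathcal K\times[0,1]$. It satisfies $\int\omega^2vf_\theta=1$.

---

**Algorithm 1:** Pilot fit.

**Data:** $A$, $\mathcal K$, $m$. **Result:** $\tilde p,\tilde\theta$, and $\tilde x_i,\tilde t_i,\tilde\omega_i$ for $i\in V$.

1. Let $V_0$ be a fixed set of $\lfloor n/m\rfloor$ vertices and $V$ its complement.
2. In the subgraph on $V_0$, delete the edges at vertices of degree above $2|V_0|\rho$. Let $\tilde X_0$ be $\rho^{-1/2}$ times the $d$-dimensional ASE of the result, with negative eigenvalues replaced by zero.
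3. For $i\in V$, let $\tilde x_i$ be the projection onto the unit ball of the out-of-sample embedding $(\rho\tilde X_0^\top\tilde X_0)^{-1}\tilde X_0^\top A_{V_0,i}$ of [12].
4. Choose $(\tilde p,\tilde\theta)\in\mathcal K$ whose latent vector distribution is nearest in 1-Wasserstein distance to the empirical distribution of the $\tilde x_i$.
5. Let $\tilde t_i\in[0,1]$ minimize $\|\tilde x_i-\tilde p(t)\|$, and put $\tilde\omega_i=\omega_{\tilde p,\tilde\theta}(\tilde t_i)$.

---

Write $N=|V|$ and $k=\sqrt{N\rho}$, and let $\operatorname{av}$ denote an average over $V$. For $\zeta\in\mathbb C^{d+1}$ put $z_j=\zeta^\top(\tilde x_j,\tilde\omega_j)/k^2$. With $\tilde P_{ij}=\rho\tilde x_i^\top\tilde x_j$, define
$$G_i(\zeta)=\prod_{j\in V\setminus\{i\}}\{1+z_j(A_{ij}-\tilde P_{ij})\}\,e^{z_j\tilde P_{ij}}.\tag{1}$$
We will show that this is nearly unbiased for $\exp\{\zeta^\top(Mx_i,\mu^\top x_i)\}$, where $M=\operatorname{av}\tilde x_jx_j^\top$ and $\mu=\operatorname{av}\tilde\omega_jx_j$. We estimate $M$ and $\mu$ by
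$$\hat M=\Big(\frac1{Nk^2}\sum_{i,j\in V}A_{ij}\tilde x_i\tilde x_j^\top\Big)^{1/2},\qquad \hat\mu=\frac{\hat M^{-1}}{Nk^2}\sum_{i,j\in V}A_{ij}\tilde x_i\tilde\omega_j.$$
For a polynomial $g$, we estimate $g(x_i)$ by
$$\hat g_i=g(\hat M^{-1}\nabla)\,G_i(0),$$
where $\nabla$ acts on the first $d$ coordinates of $\zeta$.

For the scale we use functions that peak at the endpoint. Let $\Sigma=\int pp^\top f_\theta$. Fix $K>0$ such that on $\mathcal K\times[0,1]$,
$$\Big(\int\omega pf_\theta\Big)^{\!\top}\{p(t)-p(1)\}-\frac K2\|\Sigma\{p(t)-p(1)\}\|^2\le-\sqrt J\,(1-t).\tag{2}$$
Such a $K$ exists because the first term is $-\sqrt J(1-t)+O((1-t)^2)$, while the squared norm is at least a constant times $(1-t)^2$. Put
$$y^\circ=(\operatorname{av}\tilde x_j\tilde x_j^\top)\,\tilde p(1),\qquad \chi(x)=\mu^\top x-\frac K2\|Mx-y^\circ\|^2,$$
and define $\hat\chi$ in the same way from $\hat\mu$ and $\hat M$. For $\lambda>0$ we estimate $e^{\lambda k\chi(x_i)}$ by the real number
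$$H_{i\lambda}=E_\gamma\big[e^{-\mathrm is\gamma^\top y^\circ}G_i(\mathrm is\gamma,\lambda k)\big],\qquad s=\sqrt{\lambda kK},\quad\gamma\sim\mathcal N(0,I_d).\tag{3}$$
Let $\lambda_l=1+1/l$. Let $a_1,\dots,a_m$ minimize
$$\sum_{l,l'}a_la_{l'}\frac{e^{\lambda_l\lambda_{l'}}}{\lambda_l+\lambda_{l'}}\quad\text{subject to}\quad\sum_la_l=1,\tag{4}$$
and call the minimum $1/\kappa_m$.

---

**Algorithm 2:** Estimation of the curve and the underlying distribution.

**Data:** $A$ and the pilot fit. **Result:** $\hat p,\hat\theta$, and $\hat t_i$ for $i\in V$.

1. With $\tau(t)=(1,t,\dots,t^{2R^2})^\top$, put
$$Q(q)=\max\big\{\|\operatorname{av}\tau(\tilde t_i)\hat g_i\|:\ \deg g\le2R,\ \|g\|\le1,\ g\circ q\equiv0\big\}.$$
Choose $\hat q\in\mathcal P$ minimizing $Q(q)+r_n\|q-\tilde p\|$ to within $\varepsilon_n$.
2. Let $g$ minimize $\int\|S_{\tilde\theta}-g\circ\tilde p\|^2f_{\tilde\theta}+\|g\|^2/m$ over vector polynomials of degree at most $m$.
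3. Let $(\hat c,\hat\theta)$ be the common zero nearest to $(1,\tilde\theta)$ of
$$\mathcal E_1(c,\vartheta)=\sum_{l=1}^m\frac{a_l}{\lambda_lk}\log\frac{\int e^{\lambda_lk\hat\chi(\hat q(ct))}f_\vartheta(t)\,dt}{\operatorname{av}H_{i\lambda_l}},\qquad \mathcal E_2(c,\vartheta)=\int g(\hat q(ct))f_\vartheta(t)\,dt-\operatorname{av}\hat g_i.$$
4. Put $\hat p=\hat q^{[\hat c]}$. Let $\hat t_i\in[0,1]$ minimize $\|\hat p(t)-k^{-2}\hat M^{-1}\sum_{j\in V}A_{ij}\tilde x_j\|$.

---

If a step is undefined, the procedure returns a fixed default. For the timepoints we keep $m$ fixed and large, and obtain those in $V_0$ from a second run with a disjoint pilot set.

**Theorem 1** (Limit law for the control points). *There is a sequence $m=m_n\to\infty$ with the following property. Suppose $A\sim\mathrm{LSM}(p_n,f_{\theta_n})$, where $(p_n,\theta_n)\to(p_0,\theta_0)$ in $\mathcal K$. Then for some random $W\in\mathbb O(d)$,*
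$$n^{1/2}\Delta^{1/4}(W\hat p-p_n)\overset d\longrightarrow\xi\,\dot p_0,\qquad\xi\sim\mathcal N\big(0,\sigma^2(p_0,\theta_0)\big).$$
*For every sufficiently large fixed $m$, the same holds with the variance multiplied by $(1-1/m)^{-3/2}\kappa/\kappa_m$, and*
$$\max_{i\le n}|\hat t_i-t_i|=O_P\big(\sqrt{\log n/\Delta}\big).$$

No estimator improves on this rate or constant.

**Theorem 2** (Exact minimax risk). *If $\mathcal K$ is the closure of its interior, then*
$$\lim_{B\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat p}\ \sup_{(p,\theta)\in\mathcal K}E\min\big\{B,\ n\sqrt\Delta\,\operatorname{dist}(\hat p,p)^2\big\}=\max_{(p,\theta)\in\mathcal K}\frac{\|\dot p^\perp\|^2}{\kappa f_\theta(1)\sqrt{J(p,\theta)}}.$$
*The same holds with $\limsup$ in place of $\liminf$, and the estimator of Theorem 1 attains the limit. The lower bound holds even if $\theta$ is given to the estimator.*

Knowing neither the curve nor the timepoints costs nothing, to first order, in estimating $\theta$.

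**Theorem 3** (Oracle efficiency). *In the setting of Theorem 1, with $m=m_n$,*
$$\sqrt n(\hat\theta-\theta_n)=\frac1{\sqrt n}\sum_{i=1}^nI_{\theta_n}^{-1}S_{\theta_n}(t_i)+o_P(1)\overset d\longrightarrow\mathcal N(0,I_{\theta_0}^{-1}).$$

Finally, the algebraic condition and the growth of $\Delta$ are both necessary for a rate faster than $n^{-1/2}$.

**Theorem 4** (Necessity). *Let $p_0$ be regular and fix $\theta$. Suppose that $p_0$ is not unramified, or that $\Delta$ is bounded. Then there are $c_0>0$ and regular curves $p_n\to p_0$ such that, for large $n$, every estimator satisfies*
$$\max_{p\in\{p_0,p_n\}}\Pr\nolimits_{p,\theta}\{\operatorname{dist}(\hat p,p)\ge c_0n^{-1/2}\}\ge1/4.$$

# 3 Examples

**Example 1** (A line segment). Let $d=R=1$ and $p(t)=bt$ with $0<b<1$, and suppose that the true density is uniform. Theorem 1 gives
$$n^{1/2}\Delta^{1/4}(|\hat b|-b)\overset d\longrightarrow\mathcal N\Big(0,\frac{b^2}{\kappa\sqrt J}\Big).$$
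Here $J=b^2/2$ if $\rho\to0$, and $J=-b^{-2}\log(1-b^2)-1$ if $\rho\equiv1$. By comparison, the estimator based on the edge density has error of order $n^{-1/2}$.

**Example 2** (A cusp away from the data). The planar cubic $p(t)=(t^2+2t,\ t^3+3t^2+3t)/8$ is regular, but $p'(-1)=0$. By Theorem 4, its local minimax error is at least of order $n^{-1/2}$. Replacing the term $3t$ by $(3+\eta)t$, for a small fixed $\eta\ne0$, gives an unramified curve. In a dense graph its local minimax rate is $n^{-3/4}$.

# 4 Applications

Consider the regression problem of [3], with independent graphs $A^{(\ell)}\sim\text{LSM}(p_\ell,f_{\theta_\ell})$ on $n_\ell$ vertices, $\ell=1,\dots,L$, where $(p_\ell,\theta_\ell)\in\mathcal K$. Let $u$ be a bounded continuous feature map that is invariant under orthogonal maps of the curve. It may, for instance, agree on $\mathcal K$ with $\theta$ or with the distinct entries of $bb^\top$. Put $u_\ell=u(p_\ell,\theta_\ell)$ and $y_\ell=u_\ell^\top\beta+\epsilon_\ell$. The errors are iid centered Gaussian variables, independent of the graphs.

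**Corollary 1.** *Suppose that $L\to\infty$, that $\min_\ell n_\ell\to\infty$, and that the smallest eigenvalue of $L^{-1}\sum u_\ell u_\ell^\top$ is bounded away from zero. Then least squares regression of $y_\ell$ on $\hat u_\ell=u(\hat p_\ell,\hat\theta_\ell)$ is consistent for $\beta$.*

This gives the conclusion of Theorem 4 of [3] for sparse as well as dense graphs, with no relation required between $L$ and the $n_\ell$.

# 5 Discussion

To first order, the whole difficulty of estimating a Bézier latent curve lies in locating its endpoint. This explains both the rate and the rank one limit.

Several questions remain. The sequence $m_n$ needed for exact efficiency comes from a diagonal argument, although a fixed $m$ already gives the optimal rate. We have not studied the computational cost or finite-sample behavior of the procedure. Like the theorems of [3], ours concern one curve and a density bounded away from zero. Mixtures of curves and general Beta densities are not covered.

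# Appendix A: Proofs of Theorems

We write $C$ and $c_0$ for positive constants that may depend on $\mathcal K$, $m$ and the density family. By compactness, $\|p(s)-p(t)\|\ge c_0|s-t|$ for $s,t\in[0,1]$ and all curves in $\mathcal K$.

## A.1 Geometry

The first lemma is a version of the known uniqueness of Bézier control points; see [13].

**Lemma 1.** *Let $p$ be unramified. For all but finitely many $t$, the only complex solution of $p(z)=p(t)$ is $z=t$. Two regular unramified curves with the same image of $[0,1]$ are equal.*

*Proof.* The polynomial form of Lüroth's theorem [15, Chapter 1] says that a field between $\mathbb C$ and $\mathbb C(t)$ containing a nonconstant polynomial is generated by a polynomial. Let $u$ be such a generator for the field generated by the coordinates of $p$. These coordinates have no finite poles, so they are polynomials in $u$. Thus $u'$ divides $p'$, and $u$ is linear. Hence $t$ is a rational function of $p(t)$, which proves the first claim.

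If $p$ and $q$ have the same image, they are birational parameterizations of the same algebraic curve. So $q=p\circ h$ for a Möbius map $h$, which is affine because $q$ has no finite pole. By the first claim, $h$ maps $[0,1]$ onto itself. The choice $h(t)=1-t$ would give $p(1)=q(0)=p(0)$. Hence $h(t)=t$. ∎

**Lemma 2.** *Let $p_n,q_n\to p_0$ in $\mathcal P$, with $p_0$ unramified. There are $c_n\to1$ and $C=C(p_0)$ such that, for large $n$,*
$$\|q_n^{[c_n]}-p_n\|\le C\max\Big\{\sup_{[0,1]}|g\circ p_n|:\ \deg g\le2R,\ \|g\|\le1,\ g\circ q_n\equiv0\Big\}.$$

*Proof.* Choose $a\in\mathbb R^d$ with $\deg a^\top p_0=R$. For $u\in\mathbb R^d$, let $g_{q,u}(x)$ be the Sylvester resultant in $z$ of $a^\top(q(z)-x)$ and $u^\top(q(z)-x)$, both taken with formal degree $R$. It is a polynomial in $(q,u,x)$, has degree at most $2R$ in $x$, and vanishes on the curve $q$. For $q=p_0$ it is a nonzero constant times
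$$\prod_zu^\top(p_0(z)-x),$$
where $z$ runs over the roots of $a^\top(p_0(z)-x)$.

Let $\mathcal R(q,p)$ be the polynomial $(u,t)\mapsto g_{q,u}(p(t))$, with the supremum norm over $\|u\|\le1$ and $t\in[0,1]$. Then $\mathcal R(q,q)=0$. If $a^\top p_0'(t)\ne0$, the root $z=t$ at $x=p_0(t)$ is simple. Differentiating it shows that $\partial_p\mathcal R(p_0,p_0)\delta$, evaluated at $(u,t)$, is a nonzero constant times
$$u^\top\Big\{p_0'(t)\frac{a^\top\delta(t)}{a^\top p_0'(t)}-\delta(t)\Big\}\prod_{z\ne t}u^\top\{p_0(z)-p_0(t)\}.$$
Suppose this vanishes identically. By Lemma 1, $\delta(t)$ is parallel to $p_0'(t)$ for all but finitely many $t$. The coordinates of $p_0'$ have no common zero, so $w^\top p_0'=1$ for some polynomial vector $w$. Thus $\delta=(w^\top\delta)p_0'$. Since $\deg\delta\le R$ and $\delta(0)=0$, the polynomial $w^\top\delta$ is a constant multiple of $t$. The kernel of the derivative therefore lies in the span of $\dot p_0$.

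The implicit function theorem gives $c_n\to1$ such that $\bar q_n=q_n^{[c_n]}$ satisfies $\bar q_n-p_n\perp\dot p_0$. By continuity of the derivative,
$$\|\mathcal R(\bar q_n,p_n)\|=\|\mathcal R(\bar q_n,p_n)-\mathcal R(\bar q_n,\bar q_n)\|\ge C^{-1}\|p_n-\bar q_n\|.$$
The polynomials $g_{\bar q_n,u}$ with $\|u\|\le1$ have bounded norm and vanish on $q_n$, which completes the proof. ∎

## A.2 The Estimator

Fix $m$ and a sequence $(p,\theta)=(p_n,\theta_n)\to(p_0,\theta_0)$ in $\mathcal K$. Write $f=f_\theta$. Let $f_0,\omega_0,v_0,\Sigma_0$ and $J$ refer to $(p_0,\theta_0)$.

Let $\mathcal F$ be generated by all timepoints and all $A_{ij}$ with an index in $V_0$. The pilot fit is $\mathcal F$-measurable. Given $\mathcal F$, the variables $\bar A_{ij}=A_{ij}-P_{ij}$, for $i<j$ in $V$, are independent and centered, with variances $v_{ij}\le\rho$.

Let $W\in\mathbb O(d)$ minimize $\operatorname{av}\|W\tilde x_i-x_i\|^2$. It is $\mathcal F$-measurable. Every later step commutes with orthogonal maps, and our arguments apply to any choice of minimizers. We may therefore replace $\tilde x_i$ by $W\tilde x_i$ and take $W=I$. The matrix $M$ is then symmetric and positive semidefinite. Put
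$$e_i=\|\tilde x_i-x_i\|^2+\operatorname{av}_j\|\tilde x_j-x_j\|^2\le8.$$

**Lemma 3.** *We have $\operatorname{av}e_i=O_P(1/\Delta)$. In probability,*
$$(\tilde p,\tilde\theta)\to(p_0,\theta_0),\qquad\operatorname{av}|\tilde t_i-t_i|^2\to0,\qquad\operatorname{av}|\tilde\omega_i-\omega_0(t_i)|^2\to0,$$
$$M\to\Sigma_0,\qquad\mu\to\textstyle\int\omega_0p_0f_0,\qquad y^\circ\to\Sigma_0p_0(1).$$

*Proof.* We use two published results. First, consider an independent-edge graph on $n_0$ vertices with $D=n_0\max P_{ij}$. By [11, Theorem 2.1], the following holds with probability at least $1-1/n_0$. After deleting the edges at any set of at most $10n_0/D$ vertices, the adjacency matrix is within $C(\sqrt D+\sqrt{D'})$ of the original mean in operator norm, where $D'$ is the new maximum degree. Second, by [21, Lemma 5.4], for matrices $X,Y$ with $d$ columns,
$$\min_{O\in\mathbb O(d)}\|Y-XO\|_F^2\le C\|YY^\top-XX^\top\|_F^2/\lambda_{\min}(X^\top X).$$

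Take $n_0=|V_0|$, and let $X_0$ hold the latent vectors of $V_0$. By the Chernoff and Markov inequalities, at most $10/\rho\le10n_0/D$ vertices are trimmed, with probability tending to one. The first result gives $\|\tilde X_0\tilde X_0^\top-X_0X_0^\top\|_F=O_P(n/\sqrt\Delta)$. The second gives $\|\tilde X_0-X_0O\|_F^2=O_P(n/\Delta)$ for some $O$.

Condition on the timepoints and the subgraph on $V_0$. Uniformly in $i$, the out-of-sample embedding has mean $O^\top x_i+O_P(\Delta^{-1/2})$. Its total variance is at most $\operatorname{tr}(\rho\tilde X_0^\top\tilde X_0)^{-1}=O_P(1/\Delta)$. This proves the first claim.

By Lemma 1, the map from $\mathcal K$ to latent vector distributions is injective. It is continuous on a compact set, so its inverse is continuous, and $(\tilde p,\tilde\theta)$ is consistent. Next,
$$c_0|\tilde t_i-t_i|\le2\|\tilde x_i-x_i\|+2\sup_{[0,1]}\|\tilde p(t)-p(t)\|.\tag{5}$$
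The other claims follow from (5), uniform continuity and the law of large numbers. ∎

Let $Z_i(\zeta)=G_i(\zeta)\exp\{-\zeta^\top(Mx_i,\mu^\top x_i)\}$ and $\nu=\|\zeta\|/k$. We write $C_\nu$ for a bound of the form $Ce^{C\nu^2}$.

**Lemma 4.** *For every $\mathcal F$-measurable $\zeta\in\mathbb C^{d+1}$,*
$$|E_{\mathcal F}Z_i-1|\le C_\nu(\nu^2\rho e_i+\nu k/N),\qquad\operatorname{Var}_{\mathcal F}Z_i\le C_\nu\nu^2.\tag{6}$$
*If $Z_i^*=\prod_{j\ne i}(1+z_j^*\bar A_{ij})$ with real $\mathcal F$-measurable $|z_j^*|\le C/k$, then*
$$E_{\mathcal F}|Z_i-Z_i^*|^2\le C_\nu\Big\{\sqrt{\rho e_i}+k/N+\Big(\rho\sum_j|z_j-z_j^*|^2\Big)^{1/2}\Big\}.\tag{7}$$

*Proof.* For $j\ne i$ put
$$u_j=z_j(P_{ij}-\tilde P_{ij}),\qquad\alpha_j=(1+u_j)e^{-u_j},\qquad\beta_j=z_je^{-u_j}.$$
Put $\alpha_i=e^{-\rho z_i\|x_i\|^2}$ and $\beta_i=\bar A_{ii}=v_{ii}=0$. Since $\zeta^\top(Mx_i,\mu^\top x_i)=\rho\sum_jz_jx_j^\top x_i$, we have $Z_i=\prod_jF_j$. The factors $F_j=\alpha_j+\beta_j\bar A_{ij}$ are conditionally independent.

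From $|z_j|\le C\nu/k$ and $k^2=N\rho$,
$$\sum_{j\neq i}|u_j|^2\le C\nu^2\rho e_i,\qquad\sum_j|z_j|^2v_{ij}\le C\nu^2,\qquad|\rho z_i|\le C\nu k/N.$$
For $j\ne i$,
$$E_{\mathcal F}|F_j|^2=(1+2\operatorname{Re}u_j+|u_j|^2+|z_j|^2v_{ij})e^{-2\operatorname{Re}u_j}\le e^{|u_j|^2+|z_j|^2v_{ij}}.$$
Hence $\prod_j\max(1,E_{\mathcal F}|F_j|^2)\le C_\nu$. Using $|(1+u)e^{-u}-1|\le|u|^2e^{|u|}$ and $|e^{-u}-1|\le|u|e^{|u|}$, we also get
$$\sum_j|\alpha_j-1|\le C_\nu(\nu^2\rho e_i+\nu k/N),\qquad\sum_j|\beta_j|^2v_{ij}\le C_\nu\nu^2,\qquad\sum_j|\beta_j-z_j|^2v_{ij}\le C_\nu\rho e_i.$$
Telescoping $\prod\alpha_j-1$ and $\prod(|\alpha_j|^2+|\beta_j|^2v_{ij})-\prod|\alpha_j|^2$ gives (6).

For (7), each of $E_{\mathcal F}|Z_i|^2$, $E_{\mathcal F}Z_iZ_i^*$ and $E_{\mathcal F}Z_i^{*2}$ is a product over $j$. Telescoping the differences between the middle product and the other two gives
$$E_{\mathcal F}|Z_i-Z_i^*|^2\le C_\nu\sum_j\big\{(1+|\alpha_j|)|\alpha_j-1|+(|\beta_j|+|z_j^*|)|\beta_j-z_j^*|v_{ij}\big\}.$$
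Now apply the Cauchy–Schwarz inequality. ∎

If, given $\mathcal F$, each $Y_i$ depends only on row $i$ of $A$, then
$$\operatorname{Var}_{\mathcal F}\sum_{i\in V}Y_i\le2\sum_{i\in V}\operatorname{Var}_{\mathcal F}Y_i.\tag{8}$$
Indeed, expand the $Y_i$ in the orthogonal basis of products of distinct centered edges. A nonconstant basis element occurs in at most two rows.

**Lemma 5.** *We have $\|\hat M-M\|+\|\hat\mu-\mu\|=O_P(\varepsilon_n)$. For fixed $D$ and $\mathcal F$-measurable weights $|w_i|\le1$,*
$$\sup_{\deg g\le D,\ \|g\|\le1}\big|\operatorname{av}w_i\{\hat g_i-g(x_i)\}\big|=O_P(\varepsilon_n).$$

*Proof.* The normalized sums defining $\hat M$ and $\hat\mu$ have conditional means $M^2+O(1/N)$ and $M\mu+O(1/N)$. Their conditional variances are $O(1/(Nk^2))$. Since $1/N=O(\varepsilon_n)$ and $\Sigma_0$ is positive definite, the first claim follows.

Take $\zeta=(\zeta',0)$, with every coordinate of $\zeta'$ of modulus one. By (6) and (8), the average
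$$\operatorname{av}w_i\{G_i(\zeta)-e^{\zeta'^\top Mx_i}\}$$
has conditional $L^2$ norm at most $C\varepsilon_n$. By Cauchy's integral formula, so does each of its Taylor coefficients at zero. Hence
$$\operatorname{av}w_i\{g(\nabla)G_i(0)-g(Mx_i)\}=O_P(\varepsilon_n)$$
uniformly over bounded sets of polynomials of degree at most $D$. Apply this to $g\circ\hat M^{-1}$ and use the first claim. ∎

The next lemma is the central limit theorem at the endpoint. Put $\psi=\chi\circ p$ and $h_\lambda(t)=e^{\lambda k\{\psi(t)-\psi(1)\}}$, and define
$$U_\lambda=\sqrt{Nk}\,\Big\{e^{-\lambda k\psi(1)}\operatorname{av}H_{i\lambda}-\int h_\lambda f\Big\}.$$

**Lemma 6.** *For fixed $\lambda>0$, $k\int h_\lambda f\to f_0(1)/(\lambda\sqrt J)$ in probability. Any finite collection of the $U_\lambda$ converges to a centered Gaussian vector with covariances*
$$\frac{f_0(1)}{\sqrt J}\,\frac{e^{\lambda\lambda'}}{\lambda+\lambda'}.$$

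*Proof.* Write $\psi(1)-\psi(t)=(1-t)\varphi(t)$, where $\varphi$ is a polynomial of degree less than $2R$. By Lemma 3 and (2), $\varphi$ converges in probability to a deterministic $\varphi_0$ with $\varphi_0\ge\varphi_0(1)=\sqrt J$ on $[0,1]$. We may work on the $\mathcal F$-measurable event that $\varphi$ lies in a small fixed ball about $\varphi_0$, on which $h_\lambda(t)\le e^{-c_0k(1-t)}$. The first claim follows by substituting $u=k(1-t)$. Also $k\operatorname{av}h_\lambda(t_i)=O_P(1)$.

*Step 1: the timepoints.* Regard
$$\mathbb G_\lambda(\varphi)=\sqrt{Nk}\,\Big\{\operatorname{av}h_\lambda(t_i)-\int h_\lambda f\Big\}$$
as a process indexed by deterministic $\varphi$ in this ball. A derivative of $h_\lambda$ of any fixed order in the coefficients of $\varphi$ is bounded by $Ce^{-c_0k(1-t)/2}$. The corresponding derivative of $\mathbb G_\lambda$ therefore has bounded second moment. Sobolev's inequality on the ball gives $\sup\|\nabla\mathbb G_\lambda\|=O_P(1)$. So, at the random $\varphi$, we have $\mathbb G_\lambda(\varphi)=\mathbb G_\lambda(\varphi_0)+o_P(1)$.

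The summands of $\mathbb G_\lambda(\varphi_0)$ are independent and bounded by $\sqrt{k/N}\to0$. These variables thus have a joint Gaussian limit with covariances
$$\Gamma_{\lambda\lambda'}=\frac{f_0(1)}{\sqrt J(\lambda+\lambda')}.$$
Since $h_\lambda h_{\lambda'}=h_{\lambda+\lambda'}$, we also obtain $k\operatorname{av}h_\lambda(t_i)h_{\lambda'}(t_i)\to\Gamma_{\lambda\lambda'}$ in probability.

*Step 2: a contour shift.* If $F$ is a polynomial times the exponential of a linear function, then
$$E\,e^{\mathrm i\eta^\top\gamma}F(\gamma)=e^{-\|\eta\|^2/2}E\,F(\gamma+\mathrm i\eta).$$
Apply this to (3) with $\eta=s(Mx_i-y^\circ)$. It gives
$$H_{i\lambda}=e^{\lambda k\chi(x_i)}\bar Z_{i\lambda},\qquad\bar Z_{i\lambda}=E_\gamma Z_i\big(\mathrm is\gamma-s^2(Mx_i-y^\circ),\ \lambda k\big).$$
Therefore
$$U_\lambda=\mathbb G_\lambda(\varphi)+\sqrt{k/N}\sum_{i\in V}h_\lambda(t_i)(\bar Z_{i\lambda}-1).\tag{9}$$
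In $\bar Z_{i\lambda}$ we have $\nu^2\le C(1+\|\gamma\|^2/k)$. For large $k$ the bounds of Lemma 4 can thus be integrated over $\gamma$. In particular,
$$|E_{\mathcal F}\bar Z_{i\lambda}-1|\le C(\rho e_i+k/N),\qquad E_{\mathcal F}|\bar Z_{i\lambda}|^2\le C.$$

*Step 3: decoupling the rows.* Let $V_1=\{i\in V:t_i>1-k^{-1/2}\}$. For $i\in V_1$ put
$$Z^*_{i\lambda}=\prod_{j\in V\setminus V_1}\{1+\lambda\omega_0(t_j)\bar A_{ij}/k\},$$
and put $Z^*_{i\lambda}=1$ otherwise. Different rows now use disjoint sets of edges.

We claim that replacing $\bar Z$ by $Z^*$ changes (9) by $o_P(1)$. The conditional mean of the change is at most
$$C\sqrt{Nk}\,\{\rho\operatorname{av}e_i+(k/N)\operatorname{av}h_\lambda(t_i)\}=O_P(\sqrt{k/N}).$$
By (8), its conditional variance is at most $2k\operatorname{av}h_\lambda(t_i)^2E_{\mathcal F}|\bar Z_{i\lambda}-Z^*_{i\lambda}|^2$. Vertices outside $V_1$ contribute at most $Cke^{-2c_0\sqrt k}$. For $i\in V_1$, the last sum in (7) satisfies
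$$\rho\sum_j|z_j-z_j^*|^2\le C\Big\{\operatorname{av}|\tilde\omega_j-\omega_0(t_j)|^2+\frac{|V_1|}N+\frac{\|\gamma\|^2}k+\|Mx_i-y^\circ\|^2\Big\}.$$
After integration over $\gamma$, this is $o_P(1)$ uniformly on $V_1$, by Lemma 3. The remaining contribution is controlled by
$$k\operatorname{av}h_\lambda(t_i)^2\sqrt{\rho e_i}\le\{k\operatorname{av}h_\lambda(t_i)^4\}^{1/2}\{k\rho\operatorname{av}e_i\}^{1/2}=o_P(1).$$
This proves the claim.

*Step 4: the edges.* Uniformly over $i\in V_1$,
$$k^{-2}\sum_{j\in V\setminus V_1}\omega_0(t_j)^2v_{ij}\to\int\omega_0^2v_0f_0=1$$
in probability, and each summand is $O(1/N)$ after normalization. Hence $\operatorname{Cov}_{\mathcal F}(Z^*_{i\lambda},Z^*_{i\lambda'})\to e^{\lambda\lambda'}-1$ uniformly on $V_1$. For bounded real $z$ we have $E_{\mathcal F}(1+z\bar A_{ij})^4\le1+Cz^2\rho$, so $E_{\mathcal F}Z_{i\lambda}^{*4}\le C$.

The fourth moments of the terms in the decoupled sum therefore add up to $O_P(k/N)$. By Lyapunov's theorem, given $\mathcal F$, the sum has a Gaussian limit with covariances $\Gamma_{\lambda\lambda'}(e^{\lambda\lambda'}-1)$. Since $\mathbb G_\lambda(\varphi)$ is $\mathcal F$-measurable, the two limits are independent. Their covariances add to the stated value. ∎

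**Lemma 7.** *As $m\to\infty$, $\kappa_m\to\kappa$.*

*Proof.* In $L^2(\mathbb R,\Phi(-y)\,dy)$, let $w_\lambda(y)=e^{\lambda y-\lambda^2/2}$ and $\eta(y)=\Phi'(y)/\Phi(-y)$. Then
$$\langle w_\lambda,w_{\lambda'}\rangle=\frac{e^{\lambda\lambda'}}{\lambda+\lambda'},\qquad\langle w_\lambda,\eta\rangle=1,\qquad\|\eta\|^2=\kappa.$$
By (4), $\kappa_m$ is the squared norm of the projection of $\eta$ onto the span of $w_{\lambda_1},\dots,w_{\lambda_m}$. Suppose $g$ is orthogonal to every $w_{\lambda_l}$. The function $\lambda\mapsto\int g(y)e^{\lambda y}\Phi(-y)\,dy$ is analytic for $\operatorname{Re}\lambda>0$, and its zeros accumulate at $1$. So it vanishes identically, and uniqueness of the Fourier transform gives $g=0$. The $w_{\lambda_l}$ thus have dense span. ∎

*Proof of Theorems 1 and 3.*

*The image.* Lemma 5 gives $Q(p)=O_P(\varepsilon_n)$. Therefore
$$Q(\hat q)+r_n\|\hat q-\tilde p\|\le Q(p)+r_n\|p-\tilde p\|+\varepsilon_n=o_P(r_n).$$
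So $\hat q\to p_0$ in probability. By Lemma 5 again, $\operatorname{av}\tau(\tilde t_i)g(x_i)=o_P(r_n)$ uniformly over the polynomials $g$ in the definition of $Q(\hat q)$.

This average is the matrix $\operatorname{av}\tau(\tilde t_i)\tau(t_i)^\top$ applied to the coefficient vector of $g\circ p$. The matrix converges to $\int\tau\tau^\top f_0$, which is positive definite. Lemma 2 now gives a random $c^*\to1$ with
$$\hat q^{[c^*]}=p+o_P(r_n).\tag{10}$$

*The score approximation.* The polynomial $g$ in step 2 of Algorithm 2 minimizes a strictly convex quadratic and depends continuously on the pilot. It thus converges in probability to its analogue $g_0$ at $(p_0,\theta_0)$.

The minimum value in that step is continuous on $\mathcal K$ and nonincreasing in $m$. It tends to zero by the Stone–Weierstrass theorem, since the curves are injective. By Dini's theorem the convergence is uniform. Consequently
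$$\Xi=\int(g_0\circ p_0)S_{\theta_0}^\top f_0$$
tends to $I_{\theta_0}$ as $m\to\infty$, uniformly on $\mathcal K$. Take $m$ large enough that $\Xi$ is invertible throughout $\mathcal K$.

*The estimating equations.* The map $\psi\mapsto(\lambda k)^{-1}\log\int e^{\lambda k\psi}f$ is 1-Lipschitz in the supremum norm. Hence (10) and Lemmas 5 and 6 give
$$\mathcal E_1(c^*,\theta)=-\frac{\sqrt J}{f_0(1)\sqrt{Nk}}\sum_la_lU_{\lambda_l}+o_P(r_n),$$
$$\mathcal E_2(c^*,\theta)=\int(g_0\circ p)f-\operatorname{av}g_0(x_i)+o_P(n^{-1/2}).$$

Consider $(c,\vartheta)$ in any ball about $(1,\theta_0)$ whose radius tends to zero. Uniformly there, $\hat\chi\circ\hat q^{[c]}$ has the same limiting coefficients as $\psi$. So the density proportional to $e^{\lambda k\hat\chi(\hat q(ct))}f_\vartheta(t)$ concentrates at $t=1$. Since $\sum a_l=1$, differentiation under the integral gives, uniformly on the ball,
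$$\partial_c\mathcal E_1=\sqrt J+o_P(1),\qquad\partial_\vartheta\mathcal E_1=O(1/k),\qquad\partial_c\mathcal E_2=\text{const}+o_P(1),\qquad\partial_\vartheta\mathcal E_2=\Xi+o_P(1).$$
The limiting Jacobian is invertible.

Let the radius shrink slowly enough to dominate $n^{-1/2}$ and the distances of $(c^*,\theta)$ and $(1,\tilde\theta)$ from the center. With probability tending to one, the contraction mapping theorem gives a unique zero in the ball, at distance $O_P(n^{-1/2})$ from $(c^*,\theta)$. This is the zero selected by Algorithm 2.

Since $k^{-1}n^{-1/2}=o(r_n)$ and $r_n=o(n^{-1/2})$, the two equations decouple:
$$\hat c-c^*=\frac{\sum_la_lU_{\lambda_l}}{f_0(1)\sqrt{Nk}}+o_P(r_n),\qquad\hat\theta-\theta=\Xi^{-1}\Big\{\operatorname{av}g_0(x_i)-\int(g_0\circ p)f\Big\}+o_P(n^{-1/2}).\tag{11}$$
By (10), $\hat p=p+(\hat c-c^*)\dot p_0+o_P(r_n)$. Also $Nk\,r_n^2\to(1-1/m)^{3/2}$. Lemma 6 and (4) now give the limit law for fixed $m$.

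*The timepoints.* Bernstein's inequality given $\mathcal F$, a union bound and Lemma 5 yield
$$\max_{i\in V}\Big\|k^{-2}\hat M^{-1}\sum_{j\in V}A_{ij}\tilde x_j-x_i\Big\|=O_P\big(\sqrt{\log n/\Delta}+\log n/\Delta\big).$$
Argue as in (5). The second term can be dropped because $|\hat t_i-t_i|\le1$. The second run covers $V_0$.

*Letting $m$ grow.* After multiplication by $\sqrt n$, the linear term for $\hat\theta$ in (11) differs from that in Theorem 3 by a variable with limiting second moment at most
$$C\Big\{\int\|g_0\circ p_0-S_{\theta_0}\|^2f_0+\frac1m\Big\},$$
where $C$ does not depend on $m$. This bound tends to zero uniformly on $\mathcal K$.

Let $\delta_{n,m}$ be the supremum over $\mathcal K$ of the bounded Lipschitz distance between the law of
$$\Big(r_n^{-1}(W\hat p-p),\ \ \sqrt n(\hat\theta-\theta)-n^{-1/2}\textstyle\sum_iI_\theta^{-1}S_\theta(t_i)\Big)$$
and the law of $(\xi\dot p,0)$, where $\xi\sim\mathcal N(0,\sigma^2(p,\theta))$. Our limits hold along every convergent sequence in the compact set $\mathcal K$. With Lemma 7, they give $\lim_m\limsup_n\delta_{n,m}=0$. Choose $m_n\to\infty$ so slowly that $\delta_{n,m_n}\to0$. Both theorems follow. ∎

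## A.3 Lower Bounds

Fix $\theta$ and write $f=f_\theta$. Let $\mathcal I_n(p)$ be the Fisher information in $A$ about $c$, at $c=1$, in the model $\text{LSM}(p^{[c]},f)$.

**Lemma 8.** *If $p=p_n\to p_0$ with $p_0$ regular, and $J=J(p_0,\theta)$, then*
$$\limsup_nr_n^2\,\mathcal I_n(p_n)\le\kappa f(1)\sqrt J.$$

*Proof.* Let $\mathcal L(t_1,\dots,t_n)$ be the likelihood of $A$ given the timepoints. The derivative in $c$ of the marginal likelihood is $\sum_i\int t_i\,\partial_i\mathcal L\,\prod_jf(t_j)\,dt$. Integrating by parts in $t_i$ shows that the score is
$$E\Big[f(1)\sum_i(L_i-1)+\sum_iw(t_i)\ \Big|\ A\Big],$$
where
$$L_i=\frac{\mathcal L|_{t_i=1}}{\int\mathcal L\,f(t_i)\,dt_i},\qquad w(t)=f(1)-1-\frac{tf'(t)}{f(t)}.$$
Here $EL_i=1$, and $w(t_i)$ is bounded and centered. Hence
$$\sqrt{\mathcal I_n}\le f(1)\big\{nEL_1^2+n^2|\operatorname{Cov}(L_1,L_2)|\big\}^{1/2}+C\sqrt n.\tag{12}$$

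*The second moment.* Let $E^1$ denote expectation given $t_1=1$, so that $EL_1^2=E^1L_1$. Given $t_2,\dots,t_n$, let $\Lambda_u$ be the likelihood ratio of row 1 for $t_1=1-u/\sqrt{\Delta J}$ against $t_1=1$. For fixed $U\ge1$,
$$\frac{L_1}{\sqrt{\Delta J}}\le\frac{1+o(1)}{f(1)\int_0^U\Lambda_u\,du}.\tag{13}$$

Under $E^1$, the log likelihood of row 1 is a sum of iid terms indexed by $j$. By regularity, their first three derivatives in $t_1\in[1/2,1]$ are bounded by $C(A_{1j}+\rho)$. At $t_1=1$, the first derivative is centered with variance $\rho(J+o(1))$. The second has mean $-\rho(J+o(1))$ and variance $O(\rho)$. Taylor's formula and the central limit theorem give
$$\log\Lambda_u=-uY_n-u^2/2+o_P(1)$$
uniformly on $[0,U]$, where $Y_n$ converges in law to $Y\sim\mathcal N(0,1)$.

For $u\le1$, each edge probability changes by a relative amount $O(\Delta^{-1/2})$. Thus $E^1\Lambda_u^{-2}\le(1+C\rho/\Delta)^n\le C$. By Jensen's inequality, $(\int_0^U\Lambda_u\,du)^{-1}\le\int_0^1\Lambda_u^{-1}du$, so the right side of (13) is uniformly integrable. Let $n\to\infty$ and then $U\to\infty$. Since $\int_0^\infty e^{-uY-u^2/2}du=\Phi(-Y)/\Phi'(Y)$, we obtain
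$$EL_1^2\le(1+o(1))\,\kappa\sqrt{\Delta J}/f(1).\tag{14}$$

*The covariance.* Let $\mathcal G$ be generated by $(t_j,A_{1j},A_{2j})_{j\ge3}$. Given $\mathcal G$, the timepoints $t_1$ and $t_2$ are independent. For $i=1,2$ put
$$\bar x_i=E(x_i\mid\mathcal G),\qquad\bar t_i=E(t_i\mid\mathcal G),\qquad d_i=\|p(1)-\bar x_i\|.$$
Define $L_i'$ like $L_i$, but omitting the pair $\{1,2\}$ from the likelihood. Edge likelihoods are affine in $x_1$, so $L_1=L_1'(1+\eta_1)$, where
$$1+\eta_1=\Big(\frac{p(1)^\top x_2}{\bar x_1^\top x_2}\Big)^{A_{12}}\Big(\frac{1-\rho\,p(1)^\top x_2}{1-\rho\,\bar x_1^\top x_2}\Big)^{1-A_{12}}.$$
Define $\eta_2$ symmetrically.

We have $E(\eta_i\mid\mathcal G)=0$. The $L_i'$ are $\mathcal G$-measurable, and given $t_3,\dots,t_n$ they are independent with mean one. Hence
$$\operatorname{Cov}(L_1,L_2)=E(L_1'L_2'\eta_1\eta_2).$$
Regularity gives $|\eta_i|\le Cd_i/\bar t_i$ when $A_{12}=1$, and $|\eta_i|\le C\rho d_i$ when $A_{12}=0$. It also gives $\Pr(A_{12}=1\mid\mathcal G)\le C\rho\bar t_1\bar t_2$. Therefore
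$$|\operatorname{Cov}(L_1,L_2)|\le C\rho\,E(L_1'd_1L_2'd_2)\le C\rho\,E(L_1'd_1^2).$$
The last step uses conditional independence and the Cauchy–Schwarz inequality given $t_3,\dots,t_n$.

Let $\check x=\{(n-2)\rho\}^{-1}\Sigma^{-1}\sum_{j\ge3}A_{1j}x_j$. Given $t_1$, this is an average of iid vectors with mean $x_1$, and $E(\|\check x-x_1\|^4\mid t_1)\le C\Delta^{-2}$. Since $\check x$ is $\mathcal G$-measurable, Jensen's inequality gives $E\|\check x-\bar x_1\|^4\le C\Delta^{-2}$. The bound (14) also applies to $L_1'$. Thus
$$E(L_1'd_1^2)\le2E^1\|p(1)-\check x\|^2+2(EL_1'^2)^{1/2}(E\|\check x-\bar x_1\|^4)^{1/2}\le C\Delta^{-3/4}.$$
So $n^2|\operatorname{Cov}(L_1,L_2)|=O(n\Delta^{1/4})=o(n\sqrt\Delta)$. Substituting this and (14) into (12) proves the lemma. ∎

*Proof of Theorem 2.* For the upper bound, write $\dot p_0=\dot p_0^\perp+\Omega p_0$ with $\Omega$ skew. By Theorem 1, $W\hat p=p_n+r_n\xi_n\dot p_0+o_P(r_n)$, where $\xi_n$ converges in law to $\xi$. Rotating by $\exp(-r_n\xi_n\Omega)$ gives
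$$r_n^{-1}\operatorname{dist}(\hat p,p_n)\le|\xi_n|\,\|\dot p_0^\perp\|+o_P(1).$$
This holds along every convergent sequence in $\mathcal K$, which proves the upper bound.

For the lower bound, take $(p_0,\theta)$ in the interior of $\mathcal K$, with control matrix $b$. Since $b$ has rank $d$, the differential of $b\mapsto bb^\top$ has kernel $\{b\Omega:\Omega\text{ skew}\}$. The orthogonal complement of this kernel is $\{Db:D\text{ symmetric}\}$. So $\dot p_0^\perp$ has control matrix $Db$ for some symmetric $D$. Define
$$\Pi(q)=\tfrac12\operatorname{tr}(b_q^\top Db_q),$$
where $b_q$ is the control matrix of $q$. This function is invariant under $\mathbb O(d)$ and has gradient $\dot p_0^\perp$ at $p_0$.

Fix $a>0$ and consider $p_h=p_0^{[1+hr_n]}$ for $|h|\le a$. Given any estimator $\hat p$, let $\hat h$ be the projection onto $[-a,a]$ of
$$\frac{\Pi(\hat p)-\Pi(p_0)}{r_n\|\dot p_0^\perp\|^2}.$$
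We have $\Pi(p_h)=\Pi(p_0)+hr_n\|\dot p_0^\perp\|^2+O(r_n^2)$. When $\operatorname{dist}(\hat p,p_h)\le\sqrt B\,r_n$, we also have
$$|\Pi(\hat p)-\Pi(p_h)|\le\|\dot p_0^\perp\|\operatorname{dist}(\hat p,p_h)+O(r_n^2).$$
For fixed $B\ge4a^2\|\dot p_0^\perp\|^2$ it follows that, uniformly in $\hat p$ and $h$,
$$\|\dot p_0^\perp\|^2(\hat h-h)^2\le\min\{B,\ r_n^{-2}\operatorname{dist}(\hat p,p_h)^2\}+o(1).$$

The van Trees inequality [7] bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. It applies here because the sample space is finite and the likelihood is positive and smooth. Use the prior density $a^{-1}\cos^2(\pi h/2a)$, whose information is $\pi^2/a^2$. By Lemma 8, the information about $h$ is at most $\kappa f(1)\sqrt J+o(1)$, uniformly on $[-a,a]$. Hence
$$\sup_{|h|\le a}E_h(\hat h-h)^2\ge\big\{\kappa f(1)\sqrt J+\pi^2/a^2+o(1)\big\}^{-1}.$$
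Let $n$, $B$ and $a$ tend to infinity in that order. The function $\sigma^2\|\dot p^\perp\|^2$ is continuous, so its supremum over the interior of $\mathcal K$ is its maximum on $\mathcal K$. ∎

*Proof of Theorem 4.* Suppose first that $p_0$ is not unramified. If $\deg p_0<R$, let $u=1$. Otherwise let $u$ be the greatest common divisor of the coordinates of $p_0'$, which is real and nonconstant and has no zero on $[0,1]$. In both cases $w(t)=t(1-t)/u(t)$ satisfies $wp_0'\in\mathcal P$.

Put $p_\epsilon=p_0+\epsilon wp_0'$. For small $\epsilon$ this curve is regular, the map $t\mapsto t+\epsilon w(t)$ is a diffeomorphism of $[0,1]$, and
$$p_\epsilon(t)=p_0(t+\epsilon w(t))+O(\epsilon^2t).$$
Under $p_\epsilon$, take $s_i=t_i+\epsilon w(t_i)$ as latent variables. Their density is $f+O(\epsilon)$ uniformly. By regularity, the edge probabilities given the $s_i$ are
$$\rho\,p_0(s_i)^\top p_0(s_j)\{1+O(\epsilon^2)\}.$$
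By the chain rule and data processing, the Kullback–Leibler divergence between the two graph laws is at most $C(n\epsilon^2+n^2\rho\epsilon^4)$. Moreover,
$$\operatorname{dist}(p_\epsilon,p_0)\ge C^{-1}\sup_{t\in[0,1]}\big|\|p_\epsilon(t)\|-\|p_0(t)\|\big|\ge c_0\epsilon,$$
because $w\,p_0^\top p_0'$ is not identically zero.

If instead $\Delta$ is bounded, take $p_\epsilon=(1+\epsilon)p_0$. The distance is $\epsilon\|p_0\|$, and the divergence is at most $Cn\Delta\epsilon^2$.

In either case, let $\epsilon$ be a small constant times $n^{-1/2}$. By Pinsker's inequality the total variation distance is at most $1/2$. Le Cam's two-point argument completes the proof. ∎
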